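# Decision rules for the convexity of a support: vanishing densities, error exponents and exact thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** From an i.i.d. sample, one has to decide whether the support of the underlying distribution is convex. Delicado, Hernández and Lugosi gave a rule that almost surely errs finitely often when the density is bounded above and below on a support in $\mathbb R^d$ with boundary of measure zero. We give a rule, in any separable Banach space, that does so for every distribution with non-convex support, and for every class of distributions with convex support that obeys a common lower bound on certain ball probabilities. A single choice of its parameter covers densities bounded away from zero, quasi-concave densities and log-concave measures. For classes satisfying an integrability condition, such as classes of bounded densities with compact support, the lower bound is also necessary for any rule to separate the class from all distributions with non-convex support.

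The rule misses non-convexity with probability at most $(\beta+o(1))^n$, where $\beta$ is the largest mass of a convex subset of the support. The opposite error can be given any subexponential rate. On the class of Delicado, Hernández and Lugosi, both exponents are optimal. We also find all thresholds for which their rule is consistent. Their conjecture that no upper bound on the density is needed is true, but dropping that bound raises the critical order of the threshold from $1/n$ to $(\log\log n)/n$.

**MSC 2020 subject classifications:** Primary 62G10; secondary 62G20, 60F10, 60F15.

**Keywords and phrases:** Discernibility, set estimation, convexity, error exponent, nearest neighbors, iterated logarithm.

## 1. Introduction

Let $\mu$ be a Borel probability measure on a separable Banach space $E$, for example $\mathbb R^d$. Its support $S$ is the smallest closed set of measure one. We observe independent $X_1,\dots,X_n$ with law $\mu$ and consider the hypotheses
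$$H_0: S\text{ is convex},\qquad H_1: S\text{ is not convex}.$$
A decision rule is a sequence of measurable maps $T_n:E^n\to\{0,1\}$, where the value 1 stands for $H_0$. It is *consistent* for $\mu$ if, almost surely, it is wrong for only finitely many $n$.

The problem belongs to set estimation, where lower bounds on the mass of small balls are a customary hypothesis (Devroye and Wise (1980), Cuevas and Fraiman (1997)). Delicado, Hernández and Lugosi (2014), cited below as DHL, introduced for $E=\mathbb R^d$ the statistic
$$U_n=\binom n2^{-1}\sum_{1\le i<j\le n}\ \min_{h\le n}\Big\|X_h-\frac{X_i+X_j}2\Big\|^d$$
and the *midpoint rule*, which accepts $H_0$ when $U_n\le\tau_n$. Let $\mathcal D$ be the class of distributions on $\mathbb R^d$ with $\mathrm{Vol}(\partial S)=0$ and with a density $f$ satisfying $c\le f\le C$ on $S$ for some $0<c<C$. The main theorem of DHL says that the midpoint rule is consistent on $\mathcal D$ if $\tau_n\to0$ and $\tau_n\sqrt n/\log n\to\infty$. They conjectured that the upper bound on $f$ is superfluous, and showed that no rule is consistent for all bounded densities. Aaron, Cholaquidis and Fraiman (2017) later gave a test of controlled asymptotic level, based on maximal spacings, for densities that are Lipschitz and bounded below on a compact support.

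There is also an abstract theory. Dembo and Peres (1994) proved that two classes of distributions on $\mathbb R^d$ admit a consistent rule if they lie in disjoint $F_\sigma$ sets of the weak topology, and proved a converse for densities in $L^p$, $p>1$. See Ermakov (2017) and Boeken et al. (2026) for extensions, and Ram and Ramdas (2026) for sequential tests of weakly compact hypotheses. This theory can supply the bare existence of a rule. It does not by itself give the geometric condition, the error exponent or the thresholds obtained here.

Our aim is to find what should replace the assumptions of DHL, and how small the error probabilities can be. Section 2 introduces a rule that needs no assumption under $H_1$ and only a common lower bound on certain ball probabilities under $H_0$. It comes with bounds on both error probabilities.

In Section 3 we show that, for classes satisfying an integrability condition, this lower bound is necessary. If moreover the supports are compact subsets of $\mathbb R^d$, the midpoint rule with suitable thresholds succeeds whenever any rule does. We also show that the error exponents of Section 2 are optimal on $\mathcal D$, and that the midpoint rule with the thresholds of DHL does not attain them.

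Section 4 determines exactly which thresholds make the midpoint rule consistent, with and without an upper bound on the density. In particular it proves the conjecture of DHL.

## 2. A decision rule for general distributions

Write $B(x,r)$ and $N(x,r)$ for closed and open balls, and $\mu_n$ for the empirical measure. For $A\subset E$, let $A^{(k)}$ be the set of averages of at most $k$ points of $A$, repetitions allowed.

When the density may vanish, an empty region between two observations is evidence against convexity only if both observations lie in well populated places. We therefore look only at such observations, which resemble the core points of Ester et al. (1996). For integers $1\le j\le k$ put
$$\widehat C_{j,k}=\{X_i:\ \|X_i\|\le k,\ \mu_n(B(X_i,1/j))\ge 2/k\}.$$
Given integers $k=k_n\to\infty$, the rule is
$$T_n=1\iff\text{for all }j\le k,\text{ every point of }\widehat C_{j,k}^{(k)}\text{ is within }2/j\text{ of an observation.}\tag{1}$$

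Its behavior is governed by two quantities. The first is
$$\beta(\mu)=\sup\{\mu(K):K\subset S\text{ closed and convex}\}.$$
For a uniform distribution on a polygon, computing $\beta$ is the potato peeling problem of Goodman (1981). For the second, let $C_{j,k}(\mu)=\{x:\|x\|\le k,\ \mu(B(x,1/j))\ge1/k\}$ and
$$b_k(\mu)=\min_{j\le k}\ \inf\big\{\mu(B(z,2/j)):z\in C_{j,k}(\mu)^{(k)}\big\},\qquad\inf\emptyset=1.$$
If $S$ is convex, then $b_k(\mu)>0$ for all $k$, by Lemma 1 in the appendix. For a class $\mathcal F$ of distributions with convex support, we ask only that these numbers not tend to zero arbitrarily fast.

**Assumption 1.** There are numbers $\phi_k>0$ such that each $\mu\in\mathcal F$ satisfies $b_k(\mu)\ge\phi_k$ for all sufficiently large $k$, how large depending on $\mu$.

**Theorem 1.** *Let $\mathcal F$ be a class of distributions with convex support that satisfies Assumption 1, and let $0\le\delta_n\to0$. There is a sequence $k_n\to\infty$ for which rule (1) has the following properties.*

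*(a) For every $\mu\in\mathcal F$, $\ \mathbb P\{T_n=0\}\le n^{-2}e^{-n\delta_n}$ for all large $n$.*

*(b) For every $\mu$ with non-convex support, $\ \limsup_n\mathbb P\{T_n=1\}^{1/n}\le\beta(\mu)<1$.*

*In particular, the rule is consistent for all these distributions.*

One explicit sequence serves for many classes at once.

**Corollary 1.** *With $k_n=\lceil\log\log n\rceil$, $n\ge3$, rule (1) is consistent for every distribution with non-convex support. It is also consistent for every $\mu$ with convex support that satisfies one of the following conditions.*

*(a) For some $A$ and all large $k$, $\ \mu(B(x,1/k))\ge\exp(-k^A)$ whenever $x\in S$ and $\|x\|\le k+1$.*

*(b) $\mu$ is log-concave.*

*(c) $E=\mathbb R^d$ and $\mu$ has a density $f$ for which all the sets $\{f>t\}$ are convex.*

**Remark 1.** Condition (a) holds if $S$ is a convex body in $\mathbb R^d$ and $f(x)\ge c\exp(-\mathrm{dist}(x,\partial S)^{-\alpha})$ in its interior, because $S\cap B(x,1/k)$ contains a ball of radius of order $1/k$. This includes all densities bounded away from zero on a convex support. It also holds if $f(x)\ge c\exp(-\|x\|^\alpha)$ on $\mathbb R^d$, and it permits atoms and lower-dimensional supports. Condition (b) includes all Gaussian measures on $E$ (Borell (1974)).

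The theorem follows from two propositions. We begin with the alternative.

**Proposition 1** (Behavior under $H_1$). *If $k_n\to\infty$, then $\limsup_n\mathbb P\{T_n=1\}^{1/n}\le\beta(\mu)$ for every $\mu$. If $S$ is not convex, then $\beta(\mu)<1$.*

*Proof.* Suppose $S$ is not convex. Since it is closed, there are $x,y\in S$ and $r>0$ with
$$B\big((x+y)/2,\,2r\big)\cap S=\emptyset.\tag{2}$$
A convex subset of $S$ must then miss $B(x,r)$ or $B(y,r)$. Both balls have positive mass, so $\beta(\mu)<1$.

For the first claim, write $\beta=\beta(\mu)$ and fix $\epsilon\in(0,1)$. Choose a compact set $Q$ with $\mu(Q)\ge1-\epsilon$, and let $R=\max_{x\in Q}\|x\|$. Let $\beta_j$ be the supremum of $\mu(A)$ over compact $A\subset Q$ such that every point of $\mathrm{conv}A$ is within $4/j$ of $S$.

The sequence $\beta_j$ is nonincreasing, and we claim that its limit is at most $\beta$. We may assume the limit is positive. Take admissible sets $A_j$ with $\mu(A_j)\ge\beta_j-1/j$. A subsequence converges in the Hausdorff metric to a compact $A\subset Q$. Every neighborhood of $A$ eventually contains the sets of this subsequence, so $\mu(A)\ge\lim\beta_j$. Every point of $\mathrm{conv}A$ is a limit of points of $\mathrm{conv}A_j$ and so lies in $S$. Hence $\mu(A)\le\beta$, which proves the claim.

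Fix $j$ with $\beta_j\le\beta+\epsilon$. Cover $Q$ by compact subsets $Q_1,\dots,Q_N$ of diameter at most $1/j$. Let $n$ be so large that $k=k_n\ge\max(j,NRj)$ and $k>2N$. Set
$$I=\{i:\mu_n(Q_i)\ge2/k\},\qquad A_I=\bigcup_{i\in I}Q_i.$$
For each $i\in I$ pick an observation $Y_i\in Q_i$. Then $Y_i\in\widehat C_{j,k}$.

Each point of $\mathrm{conv}A_I$ is within $1/j$ of a convex combination of the $Y_i$. Round the weights of this combination to multiples of $1/k$, keeping their sum equal to one. This moves it by at most $NR/k\le1/j$ and produces a point of $\widehat C_{j,k}^{(k)}$. Thus, if $T_n=1$, every point of $\mathrm{conv}A_I$ is within $4/j$ of an observation. All observations lie in $S$ almost surely, so $\mu(A_I)\le\beta+\epsilon$.

At most $m_n=\lfloor2Nn/k_n\rfloor$ observations fall in $Q\setminus A_I$. So, on $\{T_n=1\}$, all but at most $m_n$ observations lie in $A_I\cup Q^c$, which is one of at most $2^N$ fixed sets of mass at most $\beta+2\epsilon$. Therefore
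$$\mathbb P\{T_n=1\}\le2^N\binom n{m_n}(\beta+2\epsilon)^{n-m_n}.$$
Since $m_n=o(n)$, the $n$-th root of the right side tends to $\beta+2\epsilon$. Let $\epsilon\to0$. ∎

**Proposition 2** (Behavior under $H_0$). *For every $\mu$, if $k=k_n\le n/2$, then*
$$\mathbb P\{T_n=0\}\le kn\,e^{-n/(10k)}+k^2n^k\,e^{-(n-k)b_k(\mu)}.\tag{3}$$

*Proof.* Fix $j\le k$ and $i\le n$, and condition on $X_i$. Suppose $\mu(B(X_i,1/j))<1/k$. Since $2n/k-1\ge3n/(2k)$, Chernoff's bound gives
$$\mathbb P\{X_i\in\widehat C_{j,k}\mid X_i\}\le\mathbb P\{\mathrm{Bin}(n,1/k)\ge3n/(2k)\}\le e^{-n/(10k)}.$$
So $\widehat C_{j,k}\subset C_{j,k}(\mu)$ for all $j\le k$, outside an event whose probability is at most the first term of (3).

If these inclusions hold and $T_n=0$, then for some $j$ there is a tuple of at most $k$ observations in $C_{j,k}(\mu)$ whose average $z$ has no observation in $B(z,2/j)$. There are at most $k^2n^k$ choices of $j$ and of the indices. Given the observations in the tuple, at least $n-k$ others fall in $B(z,2/j)$ independently, each with probability at least $b_k(\mu)$. This gives the second term. ∎

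*Proof of Theorem 1.* For fixed $k$, the right side of (3) with $\phi_k$ in place of $b_k(\mu)$ decays exponentially in $n$. Hence it is at most $n^{-2}e^{-n\delta_n}$ for all $n\ge N_k$, where we may take $N_k\ge2k$ strictly increasing. Put $k_n=k$ for $N_k\le n<N_{k+1}$, and $k_n=1$ for $n<N_1$. Then (a) follows from Proposition 2 and (b) from Proposition 1. Consistency follows from the Borel–Cantelli lemma. ∎

*Proof of Corollary 1.* Under $H_1$ use Proposition 1. In cases (a)–(c), Lemma 2 in the appendix gives $b_{k_n}(\mu)\ge n^{-1/2}$ for large $n$, so the bound (3) is summable. ∎

## 3. Necessity and optimality

Let $\mathcal G$ be the class of all distributions on $E$ with non-convex support. We show that Assumption 1 describes exactly the classes that can be told apart from $\mathcal G$, among those that satisfy the following condition.

**Assumption 2.** There are a Borel probability measure $\lambda$ on $E$ and a nondecreasing unbounded function $\Psi\ge0$ such that each $\mu\in\mathcal F$ has a density $g=d\mu/d\lambda$ with $\int g\,\Psi(g)\,d\lambda<\infty$.

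Taking $\lambda$ Gaussian shows that this holds for every class of compactly supported densities on $\mathbb R^d$ with $\int f\log(1+f)<\infty$, and in particular for bounded ones.

**Theorem 2.** *Let $\mathcal F$ be a class of distributions with convex support that satisfies Assumption 2. The following are equivalent.*

*(i) Some rule has error probability tending to zero for every $\mu\in\mathcal F$ and for every $\mu\in\mathcal G$ with $\mu\ll\lambda$.*

*(ii) $\mathcal F$ satisfies Assumption 1.*

*(iii) For some $k_n\to\infty$, rule (1) is consistent on $\mathcal F\cup\mathcal G$.*

*If $E=\mathbb R^d$ and the members of $\mathcal F$ have compact supports, these are also equivalent to:*

*(iv) For some thresholds $\tau_n$, the midpoint rule is consistent on $\mathcal F\cup\mathcal G$.*

*Proof.* Theorem 1 shows that (ii) implies (iii). Each of (iii) and (iv) clearly implies (i).

*(i) implies (ii).* We use the decomposition from the converse of Dembo and Peres (1994). Let $T_n$ be a rule as in (i), and let
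$$\mathcal F_m=\Big\{\mu\in\mathcal F:\ \int g\Psi(g)\,d\lambda\le m,\ \ \mathbb P_\mu\{T_n=1\}\ge\tfrac12\text{ for all }n\ge m\Big\}.$$
These classes increase to $\mathcal F$. It suffices to prove that $\inf_{\mu\in\mathcal F_m}b_k(\mu)>0$ for all $m$ and $k$, since we may then take $\phi_k=\inf_{\mu\in\mathcal F_k}b_k(\mu)$.

Suppose instead that $\nu_l\in\mathcal F_m$ and $b_k(\nu_l)\to0$. The densities $g_l$ of $\nu_l$ satisfy $\int_{g_l>M}g_l\,d\lambda\le m/\Psi(M)$, so they are uniformly integrable. By the Dunford–Pettis theorem we may pass to a subsequence such that $\nu_l(A)\to\nu(A)$ for all Borel sets $A$, where $\nu\ll\lambda$ is a probability measure.

For fixed $n$, the products $g_l(x_1)\cdots g_l(x_n)$ are uniformly integrable as well, because their integral over the set where they exceed $M^n$ is at most $nm/\Psi(M)$. Their integrals converge over product sets. Approximating in $\lambda^n$-measure by finite disjoint unions of product sets, we get $\nu_l^n(A)\to\nu^n(A)$ for all Borel $A\subset E^n$.

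Thus $\mathbb P_\nu\{T_n=1\}\ge1/2$ for all $n\ge m$. By (i), the support of $\nu$ is convex. Lemma 1 now gives $\liminf_lb_k(\nu_l)>0$, a contradiction.

*(iii) implies (iv).* Take $\tau_n=k_n^{-1/3}$. If $S$ is not convex, the two-ball argument of DHL applies to any distribution. With $x,y,r$ as in (2), every pair with one point in each of the disjoint balls $B(x,r)$ and $B(y,r)$ contributes at least $r^d$ to the sum defining $U_n$. By the strong law of large numbers,
$$\liminf_nU_n\ge2r^d\mu(B(x,r))\,\mu(B(y,r))>0\quad\text{almost surely.}\tag{4}$$

Now let $\mu\in\mathcal F$, and put $k=k_n$ and $j=\lfloor k^{1/(2d)}\rfloor$. Cover $S$ by $O(j^d)$ Borel sets of diameter at most $1/j$. For large $n$ we have $S\subset B(0,k)$, so an observation outside $\widehat C_{j,k}$ lies in a covering set of empirical mass less than $2/k$. The proportion of such observations is therefore $O(j^d/k)=O(k^{-1/2})$.

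Pairs involving one of these observations contribute at most $(\mathrm{diam}\,S)^d$ each. When rule (1) accepts and $k\ge2$, every other pair contributes at most $(2/j)^d=O(k^{-1/2})$. Hence $U_n=O(k_n^{-1/2})=o(\tau_n)$ almost surely. ∎

**Remark 2.** Assumption 2 cannot simply be deleted, because the tails of a distribution can reveal how small its density is elsewhere. For a sequence $\theta$ of positive integers, consider the density on $\mathbb R$
$$f_\theta(x)\propto\frac{w_\theta(x)}{1+x^2}+\sum_{l\ge1}2^{-l}\mathbf 1_{[\theta_l,\theta_l+1]}(x),$$
where $w_\theta=1/\theta_l$ on $B(-10l,2)$ for $l\ge1$, and $w_\theta=1$ elsewhere. The normalizing constant lies in $[1,1+\pi]$.

There are integers $K_l\uparrow\infty$, independent of $\theta$, with $-10l\pm4\in C_{1,K_l}(f_\theta)$. Hence $b_{K_l}(f_\theta)\le4/\theta_l$, and the class $\{f_\theta\}$ violates Assumption 1.

However, the class is weakly closed. Along a tight sequence each coordinate $\theta_l$ stays bounded, so a subsequence converges in $L^1$ to a member. Also, $\mathcal G$ is the union, over rational $x,y$ and positive rational $r,p$, of the weakly closed sets
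$$\{\mu:\ \mu(B(x,r))\ge p,\ \mu(B(y,r))\ge p,\ \mu(N((x+y)/2,2r))=0\}.$$
So a rule consistent on $\{f_\theta\}\cup\mathcal G$ exists, by the theorem of Dembo and Peres quoted in Section 1.

We turn to the error probabilities. The next result shows that on $\mathcal D$ the exponents in Theorem 1 cannot be improved at any single distribution. This is optimality in the spirit of Hoeffding (1965), and the proof is the usual change of measure.

**Theorem 3.** *Let $T_n$ be any rule whose error probability tends to zero for every member of $\mathcal D$, and let $\mu\in\mathcal D$. If $S$ is convex, then $\mathbb P\{T_n=0\}^{1/n}\to1$. If $S$ is not convex, then $\liminf_n\mathbb P\{T_n=1\}^{1/n}\ge\beta(\mu)$.*

*Proof.* If $\mu(K)>0$ and $\mu_K=\mu(\cdot\mid K)$, then
$$\mathbb P_\mu\{T_n=t\}\ge\mu(K)^n\,\mathbb P_{\mu_K}\{T_n=t\},\qquad t=0,1.$$

If $S$ is convex, take $K=S\setminus N(x,r)$, where $B(x,2r)\subset S$. Then $\mu_K\in\mathcal D$ has non-convex support, so $\liminf_n\mathbb P_\mu\{T_n=0\}^{1/n}\ge\mu(K)$. Let $r\to0$.

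If $S$ is not convex, take any closed convex $K\subset S$ with $\mu(K)>0$. Then $K$ is the closure of its interior and has a null boundary. So $\mu_K\in\mathcal D$ has support $K$, and $\liminf_n\mathbb P_\mu\{T_n=1\}^{1/n}\ge\mu(K)$. Take the supremum over $K$. ∎

**Remark 3.** The midpoint rule with the thresholds of DHL does not attain this exponent. Let $\mu$ be uniform on $S=[0,1]\cup[2,3]\cup[4,5]$, so that $\beta(\mu)=1/3$, and put $m=\lceil\sqrt n\rceil$. Divide $S$ into $3m$ intervals of length $1/m$.

With probability at least $(3m)^{-3m}(2/3)^{n-3m}$, the first $3m$ observations fall one in each interval and all the others avoid $[2,3]$. The midpoints of these others then lie in $S$, so $U_n=O(n^{-1/2})$, which is below $\tau_n$ for large $n$. The midpoint rule thus errs with probability at least $(2/3+o(1))^n$, against $(1/3+o(1))^n$ for rule (1).

## 4. Exact thresholds for the midpoint rule

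In this section $E=\mathbb R^d$. Let $\mathcal D'\supset\mathcal D$ be the class of all distributions with a density bounded away from zero on its support. No upper bound and no condition on the boundary is imposed. For thresholds $\tau_n>0$ put
$$t_q=\min\{n\tau_n:\ 2^q\le n<2^{q+1}\}.$$

**Theorem 4.** *(a) The midpoint rule is consistent on $\mathcal D$ if and only if $\tau_n\to0$ and $n\tau_n\to\infty$.*

*(b) It is consistent on $\mathcal D'$ if and only if $\tau_n\to0$ and*
$$\sum_qe^{-At_q}<\infty\quad\text{for some }A>0.\tag{5}$$

**Remark 4.** The thresholds of DHL satisfy (5), so their conjecture holds. If $n\tau_n$ is nondecreasing, then (5) is equivalent to
$$\liminf_n\frac{n\tau_n}{\log\log n}>0.$$
Indeed, the terms of the series are then nonincreasing, so convergence forces $e^{-At_q}=O(1/q)$. Conversely, $t_q\ge\epsilon\log q$ gives (5) with $A=2/\epsilon$. Condition (5) is related to the series tests for minima of Robbins and Siegmund (1972).

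Sufficiency rests on the following bound.

**Proposition 3.** *Let $\mu\in\mathcal D'$ have convex support and density $f$, and let $\eta_q=\mu\{f>2^{q/2}\}$. There is a constant $K$ such that, whenever $s_q\ge0$ and $\sum_qe^{-s_q}<\infty$, almost surely*
$$\max_{2^q\le n<2^{q+1}}nU_n\le K(1+\eta_q^2s_q)\quad\text{for all large }q.$$

*Proof.* Let $f\ge c$ on $S$. Being convex with positive finite volume, $S$ has a finite diameter $\Delta$. For $z\in S$ and $r\le\Delta$, the set $S\cap B(z,r)$ contains $z+(r/\Delta)(S-z)$. Hence $\mu(B(z,r))\ge ar^d$, where $a=c\,\mathrm{Vol}(S)/\Delta^d$.

*Step 1: decoupling.* Let $q\ge2$ and $m=2^{q-2}$. Take three disjoint blocks $I_1,I_2,I_3\subset\{1,\dots,4m\}$ of size $m$. For a block $I$ put
$$D_I(z)=m\min_{h\in I}\|z-X_h\|^d.$$
Let $W_I$ be the average of $D_I((X_i+X_j)/2)$ over the $\binom{7m}2$ pairs in $\{1,\dots,8m\}\setminus I$. Every pair of indices avoids one of the blocks, and $\binom{7m}2\le4\binom{4m}2$. Therefore
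$$nU_n\le32\,(W_{I_1}+W_{I_2}+W_{I_3})\quad\text{for }4m\le n<8m.$$
It suffices to bound $W_I$ for one block $I$. The lower bound on ball probabilities gives
$$\mathbb P\{D_I(z)>t\}\le e^{-at},\qquad z\in S,\ t\ge0.\tag{6}$$

*Step 2: truncation.* Put $L=q^2$, $\rho=(L/m)^{1/d}$ and $H=\min(D_I,L)$. Apply (6) to a $\rho/2$-net of $S$ with $O(m)$ points. This gives
$$\mathbb P\{\sup_SD_I>L\}=O(m)\,e^{-aL/2^d},$$
which is summable in $q$. Outside this event, $W_I$ equals the same average with $H$ in place of $D_I$.

Given $(X_h)_{h\in I}$, the latter average is an ordinary $U$-statistic of $7m$ observations with kernel bounded by $L$. Its conditional variance is at most $L^2/m$. Its conditional mean is $\int H\,d\nu$, where $\nu$ is the law of $(X_1+X_2)/2$, a measure carried by $S$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $W_I\le1+\int H\,d\nu$ for all large $q$.

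*Step 3: splitting $\nu$.* Write $\nu=\nu_0+\nu_1$, where $\nu_1$ comes from the event that both $f(X_1)$ and $f(X_2)$ exceed $2^{q/2}$. Then $\nu_1$ has total mass $\eta_q^2$. By the convolution formula, $\nu_0$ has a density bounded by $2^{d+1}2^{q/2}$.

By (6), $\mathbb Ee^{aH(z)/2}\le2$ for $z\in S$. If $\eta_q>0$, Jensen's inequality for the probability measure $\nu_1/\eta_q^2$ and Markov's inequality give
$$\mathbb P\Big\{\int H\,d\nu_1>2\eta_q^2s_q/a\Big\}\le2e^{-s_q}.$$
This is trivially true if $\eta_q=0$.

For $\nu_0$, (6) gives $\mathbb E\int H\,d\nu_0\le1/a$. To bound the variance, note that
$$H(z)=\int_0^L\mathbf 1\{X_h\notin B(z,(t/m)^{1/d})\text{ for all }h\in I\}\,dt.$$
The events that two disjoint balls, of masses $p$ and $p'$, are empty have nonpositive covariance, since $(1-p-p')^m\le(1-p)^m(1-p')^m$. So $\mathrm{Cov}(H(z),H(z'))\le0$ when $\|z-z'\|>2\rho$. Consequently
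$$\mathrm{Var}\int H\,d\nu_0\le L^2\sup_z\nu_0(B(z,2\rho))=O(q^62^{-q/2}).$$
By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $W_I\le2+1/a+2\eta_q^2s_q/a$ for all large $q$. ∎

*Proof of Theorem 4.* *Sufficiency.* If $S$ is not convex, use (4) and $\tau_n\to0$. Let $S$ be convex. In case (a), $\eta_q=0$ for large $q$, so $nU_n=O(1)$ almost surely. In case (b), take $s_q=At_q$. Since $\eta_q\to0$ and $t_q\to\infty$, the bound of Proposition 3 is $o(t_q)$.

*Necessity of $\tau_n\to0$.* Otherwise take $\mu\in\mathcal D$ with a non-convex support so small that $(\mathrm{diam}\,S)^d<\limsup\tau_n$. The rule then accepts infinitely often.

*Necessity of $n\tau_n\to\infty$.* Suppose $n\tau_n\le A$ for infinitely many $n$. Let $\mu$ be uniform on $B(0,R)$, where $R^d>6A$. Let $Z_n$ be the proportion of pairs whose term in $U_n$ exceeds $R^d/n$. A ball of radius $Rn^{-1/d}$ has mass at most $1/n$, so
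$$\mathbb EZ_n\ge\mathbb P\{\|X_1-X_2\|>2Rn^{-1/d}\}\,(1-1/n)^{n-2}\to1/e>1/3.$$
Thus $\mathbb P\{Z_n\ge1/6\}\ge1/6$ for large $n$. Since $nU_n\ge R^dZ_n$, the rule errs with probability at least $1/6$ for infinitely many $n$.

*Necessity of (5).* Suppose the series diverges for every $A$. We build a density with two singularities, which push many midpoints very close to the origin.

Fix $v$ with $\|v\|=1/2$, and put $a_l=2^{-l-1}$ for $l\ge1$. Let $\mu$ spread mass $1/2$ uniformly on $B(0,1)$ and, for each $l$, mass $a_l/2$ uniformly on each of $B(v,w_l)$ and $B(-v,w_l)$. The radii $w_l\in(0,1/8]$ will be chosen below. Whatever they are, $\mu\in\mathcal D'$, its support is $B(0,1)$, and $\mu(B(0,r))=r^d/2$ for $r\le1/4$.

Let $n_q$ attain the minimum defining $t_q$. Fix $l$ and put $u_q=2^{d+4}t_q/a_l^2$. The series $\sum e^{-u_q}$ diverges, and it still does after we remove the terms with $u_q>q$. So there is a finite set $J$ of integers of the same parity, with $\min J$ as large as we please, such that
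$$u_q\le q\ \text{ for }q\in J,\qquad\Sigma:=\sum_{q\in J}e^{-u_q}\ge1.$$
For $q\in J$ define $r_q$ by $(1-r_q^d/2)^{n_q}=e^{-u_q}$. Then $u_q/n_q\le r_q^d\le2u_q/n_q$. Take $\min J\ge l$ so large that all $r_q\le1/4$ and
$$2\sum_{n\ge2^{\min J}}e^{-na_l/16}\le1/10.\tag{7}$$
Set $w_l=\min_{q\in J}r_q/2$.

Let $E_q$ be the event that none of $X_1,\dots,X_{n_q}$ lies in $B(0,r_q)$, so that $\mathbb P(E_q)=e^{-u_q}$. For $p<q$ in $J$ we have $n_q/n_p\ge2^{q-p-1}\ge2$ and
$$\mathbb P(E_p\cap E_q)\le\mathbb P(E_p)\,e^{-u_q(1-n_p/n_q)}.$$
If $u_q\le n_q/n_p$, this is at most $e\,\mathbb P(E_p)\mathbb P(E_q)$. Otherwise it is at most $\mathbb P(E_p)\exp(-2^{q-p-2})$, and these last factors sum to less than $1/2$ over $q-p=2,4,\dots$. Hence $Z=\sum_{q\in J}\mathbf 1_{E_q}$ satisfies $\mathbb EZ^2\le2\Sigma+e\Sigma^2\le5\Sigma^2$. By the Cauchy–Schwarz inequality, some $E_q$ occurs with probability at least $1/5$.

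By Chernoff's bound and (7), with probability at least $9/10$ each of the balls $B(\pm v,w_l)$ contains at least $na_l/4$ of the first $n$ observations, for all $n\ge2^{\min J}$. In that case a proportion at least $a_l^2/8$ of the midpoints lies in $B(0,w_l)$. On $E_q$, these midpoints are at distance at least $r_q/2$ from the first $n_q$ observations. Therefore
$$n_qU_{n_q}\ge n_q\,\frac{a_l^2}8\Big(\frac{r_q}2\Big)^d\ge2^{-d-3}a_l^2u_q=2t_q>n_q\tau_{n_q}.$$
So, for every $l$, the rule errs at some $n\ge2^l$ with probability at least $1/10$. It follows that it errs infinitely often with probability at least $1/10$. ∎

## 5. Conclusions

The density need not be bounded away from zero for convexity of the support to be decidable. It suffices that the numbers $b_k(\mu)$ have a common lower bound under the null hypothesis. Under Assumption 2 this is also necessary, when the alternative consists of all distributions with non-convex support. On the class of DHL, rule (1) attains the best error exponent, which is given by the heaviest convex subset of the support. For the midpoint rule we have found all consistent thresholds, both on that class and on the class of all densities bounded away from zero on their support.

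The results are asymptotic. Rule (1) was designed for its error probabilities, and we have not tried to make it computationally efficient.

## Appendix

### Two auxiliary lemmas

**Lemma 1.** *If $\nu_l\to\nu$ weakly and the support of $\nu$ is convex, then $\liminf_lb_k(\nu_l)>0$ for every $k$. In particular, $b_k(\nu)>0$.*

*Proof.* Let $\epsilon=1/(2k)$. By separability, the support of $\nu$ contains a finite set $Y$ such that $O=\bigcup_{y\in Y}N(y,\epsilon)$ has $\nu(O)>1-1/k$. Since $O$ is open, $\nu_l(O)>1-1/k$ for large $l$.

For such $l$, every ball of $\nu_l$-mass at least $1/k$ meets $O$. So every point of $C_{j,k}(\nu_l)$ is within $1/j+\epsilon$ of $Y$. Every $z\in C_{j,k}(\nu_l)^{(k)}$ is then within $1/j+\epsilon$ of some $y\in Y^{(k)}$, and $B(z,2/j)\supset N(y,\epsilon)$. Hence
$$\liminf_lb_k(\nu_l)\ge\min_{y\in Y^{(k)}}\nu(N(y,\epsilon)).$$
The finite set $Y^{(k)}$ lies in the support of $\nu$, by convexity, so the minimum is positive. ∎

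**Lemma 2.** *Let $\mu$ have convex support. Under conditions (a), (b) and (c) of Corollary 1, $b_k(\mu)$ is at least $\exp(-k^A)$, $1/k$ and $k^{-d-1}$, respectively, for all large $k$.*

*Proof.* Let $r=1/j$, and let $z$ be the average of $x_1,\dots,x_l\in C_{j,k}(\mu)$, where $l\le k$.

(a) Each $x_i$ is within $r$ of $S$. By convexity, $z$ is within $r$ of some $x\in S$, and $\|x\|\le k+1$. Then $B(z,2r)\supset B(x,1/k)$.

(b) The ball $B(z,r)$ is the Minkowski average of the balls $B(x_i,r)$. Log-concavity gives $\mu(B(z,r))\ge\prod_i\mu(B(x_i,r))^{1/l}\ge1/k$.

(c) Order the points so that $s=\sup_{B(x_1,r)}f$ is the smallest of the suprema of $f$ over the balls $B(x_i,r)$. For $0<t<s$, the convex set $F_t=\{f>t\}$ contains a point $y_i\in B(x_i,r)$ for each $i\ge2$. Hence
$$F_t\cap B(z,r)\supset l^{-1}\big((F_t\cap B(x_1,r))+y_2+\dots+y_l\big).$$
Taking volumes and integrating over $t\in(0,s)$ gives $\mu(B(z,r))\ge l^{-d}\mu(B(x_1,r))\ge k^{-d-1}$. ∎

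## References

AARON, C., CHOLAQUIDIS, A. and FRAIMAN, R. (2017). A generalization of the maximal-spacings in several dimensions and a convexity test. *Extremes* **20** 605–634.

BOEKEN, P., SKAPINAKIS, E., GENIN, K. and MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

BORELL, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* **12** 239–252.

CUEVAS, A. and FRAIMAN, R. (1997). A plug-in approach to support estimation. *The Annals of Statistics* **25** 2300–2312.

DELICADO, P., HERNÁNDEZ, A. and LUGOSI, G. (2014). Data-based decision rules about the convexity of the support of a distribution. *Electronic Journal of Statistics* **8** 96–129.

DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *The Annals of Statistics* **22** 106–117.

DEVROYE, L. and WISE, G. L. (1980). Detection of abnormal behavior via nonparametric estimation of the support. *SIAM Journal on Applied Mathematics* **38** 480–488.

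ERMAKOV, M. (2017). On consistent hypothesis testing. *Journal of Mathematical Sciences* **225** 751–769.

ESTER, M., KRIEGEL, H.-P., SANDER, J. and XU, X. (1996). A density-based algorithm for discovering clusters in large spatial databases with noise. In *Proceedings of KDD-96* 226–231.

GOODMAN, J. E. (1981). On the largest convex polygon contained in a non-convex $n$-gon, or how to peel a potato. *Geometriae Dedicata* **11** 99–106.

HOEFFDING, W. (1965). Asymptotically optimal tests for multinomial distributions. *The Annals of Mathematical Statistics* **36** 369–401.

RAM, A. and RAMDAS, A. (2026). Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.

ROBBINS, H. and SIEGMUND, D. (1972). On the law of the iterated logarithm for maxima and minima. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* **3** 51–70.
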